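# Capturing Graphs with Truncated Hypo-Elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypo-elliptic graph diffusion of Toth, Lee, Hacker and Oberhauser assigns to a labelled graph an infinite series of tensors, and this series characterizes the law of the attributes seen along a random walk. Any computation keeps only finitely many of the tensors. We show that for graphs with at most $n$ nodes, the tensors of degree at most $4n$ already characterize the law. The bound is independent of the length of the walk and the dimension of the attributes, and it holds for arbitrary edge weights and starting distributions. For directed weighted graphs it is optimal up to an additive constant: degree $4n-18$ does not suffice. For simple graphs it is optimal up to a factor $2+o(1)$. As a consequence, $2nd+1$ generic rank-1 functionals characterize random walks on all simple graphs with at most $n$ nodes and attributes in $\mathbb R^d$.

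## 1 Introduction

A labelled graph can be described by the sequences of attributes that a random walker meets on it. Toth, Lee, Hacker and Oberhauser [1] encode each such sequence as a product of tensor exponentials and compute the mean of this product by a tensor-valued diffusion. Their characterization theorem [1, Theorem 2] says that, once time is included as a coordinate, the mean determines the law of the sequence. Its proof rests on the Stone–Weierstrass theorem and uses tensors of every degree, whereas their algorithm stops at a finite degree $M$. We ask how large $M$ must be for nothing to be lost. Two classical facts guide the answer.

**Linear Realizations.** The joint moments of a function of a finite Markov chain are given by products of matrices. For two chains with $N$ states in total, linear algebra in $\mathbb R^N$ shows that any difference in law appears in a product of fewer than $N$ factors [2, 3].

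**Sparse Polynomials.** A polynomial with $T$ nonzero terms has no nonzero root of multiplicity $T$ or more, however large its degree [4].

The first fact limits the order of the moments that we need. A truncated feature, however, sees these moments only through averages over the whole walk with polynomial weights in time. Arguments in the spirit of the second fact show that few such averages can vanish, however long the walk is.

**Related Work.** That the full expected signature characterizes a law was shown in [5, 6] for paths and in [7] for sequences. Hager and Pelizzari [8] recently proved this for time-augmented processes, assuming only that the one-dimensional marginals are moment-determinate. The time integrals that we use are among their coordinates. None of these characterizations bounds the degree. At finite degree, identifiability has been studied for single paths and mixtures of Brownian motions [9], and for mixed fractional Brownian motion [10].

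For hidden Markov models, the theorem of Paz [2] and its refinements for special classes [11] bound the number of consecutive observations whose joint law determines the process. They assume access to that joint law, which a truncated feature does not directly provide. One can combine Paz's argument with the recovery of a time series from its signature [12]. Each attribute along a $k$-step walk is a linear functional of degree $k+1$, so degree $(2n-1)(k+1)$ suffices for graphs with $n$ nodes. We know of no earlier bound that is independent of $k$.

Our determinant argument is modelled on the usual proofs of uniqueness of Padé approximants and of the Mason–Stothers inequality [13]. The passage to finitely many generic functionals is the dimension count of Dym and Gortler [14].

**Contribution and Outline.** We determine, up to an additive constant, the tensor degree at which hypo-elliptic diffusion characterizes random walks on weighted graphs.

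- Section 2 recalls the features of [1].
- In Section 3, Theorem 1 shows that degree $4n$ suffices for every walk length and attribute dimension.
- Theorem 2 shows that degree $4n-18$ can fail, and that degree $2n-6\sqrt n$ can fail even for connected simple graphs.
- In Section 4, Theorem 3 shows that the low-rank algorithm of [1] loses no information when it is run with sufficiently many generic functionals, and gives their number.

## 2 Graph Features by Expected Signatures

**Random Walks on Weighted Graphs.** A *weighted labelled graph* $\mathcal G=(\mathcal V,\mathcal E,f)$ has a finite set of nodes $\mathcal V$, attributes $f:\mathcal V\to\mathbb R^d$, and a weight $c_{i,j}>0$ on each directed edge $(i,j)\in\mathcal E$. Loops are allowed, and every node has an outgoing edge. The walk $(B_g)_{g\ge0}$ starts from a distribution $\mu$ on $\mathcal V$ and has transition probabilities $P_{i,j}=c_{i,j}/\sum_{j'}c_{i,j'}$. Every stochastic matrix arises in this way, including the attention matrices of [1]. The graph is *simple* if its edge set is symmetric, it has no loops, and all weights equal $1$. We write
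$$L_g=f(B_g),\qquad \mathbf L_k=(L_0,\dots,L_k),\qquad \delta_g=L_g-L_{g-1}.$$

**Node and Graph Features.** Adjoin a time direction $e_0$ to $\mathbb R^d$, and let $\exp_\otimes(x)=\sum_{m\ge0}x^{\otimes m}/m!$ in the algebra of tensor series over $\mathbb R^{d+1}$. The time-parametrized feature of [1] is
$$\Psi_k(\mathcal G,\mu)=\mathbb E\big[\exp_\otimes(L_0)\exp_\otimes(e_0+\delta_1)\cdots\exp_\otimes(e_0+\delta_k)\big].\tag{1}$$
It is the *graph feature* when $\mu$ is uniform, and a *node feature* when $\mu$ is a point mass. We denote its components of tensor degree at most $M$ by $\Psi_k^{\le M}(\mathcal G,\mu)$.

## 3 Truncated Hypo-Elliptic Diffusions

**Characterizing Random Walks at Finite Degree.** Our main result replaces the infinite series in [1, Theorem 2], and in its versions for node features and weighted graphs, by an explicit truncation. The proof is in Appendix C.

**Theorem 1.** *Let $\mathcal G$ and $\mathcal G'$ be weighted labelled graphs with $n$ and $n'$ nodes, attributes in $\mathbb R^d$, and starting distributions $\mu$ and $\mu'$. Let $k\ge0$ and $M=2(n+n')$. Then*
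$$\Psi_k^{\le M}(\mathcal G,\mu)=\Psi_k^{\le M}(\mathcal G',\mu')$$
*if and only if $\mathbf L_k$ and $\mathbf L'_k$ have the same law. If $k\ge n+n'-1$, this is also equivalent to equality in law of the infinite sequences $(L_g)_{g\ge0}$ and $(L'_g)_{g\ge0}$.*

No genericity, connectivity or mixing is assumed, and different nodes may share an attribute. The law of $\mathbf L_k$ can have $n^{k+1}$ atoms, and the feature is observed for a single value of $k$.

The proof treats short and long walks separately. For short walks, we show that every moment of order $s$ can be read off at degree $s+k+1$. For long walks, equality of the truncated features makes a family of polynomials vanish to high order at $z=1$. The Markov property supplies a linear recurrence for their coefficients away from times $0$ and $k$, and this limits the order of vanishing.

**Optimality.** The factor $4$ in $4n$ counts two graphs and two ends of the time interval. The next result, proved in Appendix D, shows that it cannot be lowered.

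**Theorem 2.** *Let $n\ge9$.*

*(a) There are a walk length $k$ and two weighted labelled graphs, with at most $n$ nodes and attributes in $\{0,1\}$, whose graph features agree in all degrees up to $4n-18$, although $\mathbf L_k$ and $\mathbf L_k'$ have different laws. The same holds for node features.*

*(b) There are two connected simple graphs, with at most $n$ nodes and real attributes, such that for every $k\ge0$ the graph features agree in all degrees up to $2n-6\sqrt n$, although $\mathbf L_k$ and $\mathbf L_k'$ have different laws.*

Let $M^*(n)$ be the least degree that characterizes walks of every length on weighted graphs with at most $n$ nodes. For $n\geq 9$, Theorems 1 and 2 give
$$4n-17\le M^*(n)\le 4n.$$

## 4 Lossless Low-Rank Features

Tensors of degree $4n$ are too large to store. The algorithm of [1, Theorem 3] avoids storing them by evaluating *rank-1 functionals*
$$\boldsymbol\ell(\mathbf u)=\sum_{m=1}^M u_{M-m+1}\otimes\cdots\otimes u_M,\qquad \mathbf u=(u_1,\dots,u_M)\in(\mathbb R^{d+1})^M.$$
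Theorem 1 implies that one finite list of these functionals works for all graphs of a given size. The proof is in Appendix E.

**Theorem 3.** *Fix $n,d,k$, and put $M=4n$ and $R=2nd+1$. For Lebesgue-almost every $(\mathbf u^1,\dots,\mathbf u^R)$, the $R$ numbers*
$$\langle\boldsymbol\ell(\mathbf u^j),\Psi_k(\mathcal G,\mu)\rangle,\qquad j=1,\dots,R,$$
*determine the law of $\mathbf L_k$ among all simple graphs with at most $n$ nodes, attributes in $\mathbb R^d$, and $\mu$ uniform or a point mass. With $R=2n(n+d)+1$, the same holds for weighted graphs and arbitrary $\mu$.*

**Remark 1.** The recursion of [1] evaluates each of these numbers in $O(kn^2|\mathcal E|+nd|\mathcal E|)$ arithmetic operations. A characterizing feature is therefore computable with polynomially many operations.

## 5 Conclusion

On graphs with $n$ nodes, the first $4n$ degrees of the hypo-elliptic feature determine all the others, and for weighted graphs this is optimal up to an additive constant. Two questions remain open. For simple graphs, our bounds place the optimal degree between $(2-o(1))n$ and $4n$. Our results also concern exact equality of features, and it would be useful to know how the law responds to small errors in them.

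## References

[1] C. Toth, D. Lee, C. Hacker, H. Oberhauser. Capturing graphs with hypo-elliptic diffusions. arXiv:2205.14092, 2022.

[2] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[3] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.* 21, 1992.

[4] G. Hajós. Solution to Problem 41 (in Hungarian). *Mat. Lapok* 4, 1953.

[5] I. Chevyrev, T. Lyons. Characteristic functions of measures on geometric rough paths. *Ann. Probab.* 44, 2016.

[6] I. Chevyrev, H. Oberhauser. Signature moments to characterize laws of stochastic processes. *J. Mach. Learn. Res.* 23, 2022.

[7] C. Toth, P. Bonnier, H. Oberhauser. Seq2Tens: an efficient representation of sequences by low-rank tensor projections. *ICLR*, 2021.

[8] P. P. Hager, L. Pelizzari. Expected signatures via partial integration, coordinate change and symmetrization. arXiv:2607.29534, 2026.

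[9] C. Améndola, P. Friz, B. Sturmfels. Varieties of signature tensors. *Forum Math. Sigma* 7, 2019.

[10] C. Cai. Truncated signature information for mixed fractional Brownian paths. arXiv:2606.09121, 2026.

[11] P. Wieczyński. Identifiability of finite-state $\epsilon$-machines from finite summaries. arXiv:2609.06735, 2026.

[12] D. Levin, T. Lyons, H. Ni. Learning from the past, predicting the statistics for the future, learning an evolving system. arXiv:1309.0260, 2013.

[13] W. W. Stothers. Polynomial identities and Hauptmoduln. *Quart. J. Math.* 32, 1981.

[14] N. Dym, S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

[15] T. Lyons, M. Caruana, T. Lévy. *Differential Equations Driven by Rough Paths*. Springer, 2007.

[16] M. G. Krein, A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

## Appendix Outline

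Appendix A reduces Theorem 1 to scalar attributes and fixes notation. Appendix B identifies functionals of the walk that are visible at low degree. Appendices C, D and E prove Theorems 1, 2 and 3.

## A Notation

Given two graphs, choose a linear map $\mathbb R^d\to\mathbb R$ that is injective on the finite set of their attributes, and extend it by fixing $e_0$. It induces a degree-preserving homomorphism of tensor algebras, which sends (1) to the feature of the projected attributes. The projected sequences have the same law exactly when the original ones do. It therefore suffices to prove Theorem 1 for $d=1$, which we assume in Appendices A–D.

| Symbol | Meaning |
|---|---|
| $N$ | total number of nodes, $n+n'$ |
| $X_t$ | piecewise linear interpolation of the attributes, with $X_g=L_g$ |
| $\kappa_g$ | second difference $\delta_{g+1}-\delta_g$, for $g\geq1$ |
| $\Delta[Y]$ | mean of a function $Y$ of the attribute sequence on $\mathcal G$, minus its mean on $\mathcal G'$ |
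| $\mathbf r$ | a *word* $(r_1,\dots,r_\alpha)$ of nonnegative integers, of *length* $\alpha$ and *weight* $\sum_i r_i$ |

For a nonempty word we put
$$Z^{\mathbf r}_t=\int_{0<t_1<\dots<t_\alpha<t}X_{t_1}^{r_1}\cdots X_{t_\alpha}^{r_\alpha}\,dt_1\cdots dt_\alpha .$$
At an integer time $g$, this is a homogeneous polynomial in $L_0,\dots,L_g$ whose degree is the weight of $\mathbf r$.

## B Functionals of Low Degree

**Observable Variables.** Consider the curve in the $(t,X)$-plane that runs vertically from $(0,0)$ to $(0,L_0)$ and then follows the graph of $X$ until time $k$. The product in (1) is the signature of this curve. Let $\mathcal S_M$ be the span of its iterated integrals of order at most $M$, viewed as functions of their endpoint on the curve.

We have $t,X\in\mathcal S_1$. Integration against $dt$ or $dX$ maps $\mathcal S_M$ into $\mathcal S_{M+1}$, and the shuffle identity gives $\mathcal S_M\mathcal S_{M'}\subset\mathcal S_{M+M'}$; see [15, Chapter 2]. In particular, $Z^{\mathbf r}\in\mathcal S_{s+\alpha}$ if $\mathbf r$ has weight $s$ and length $\alpha$.

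We call the terminal value of an element of $\mathcal S_M$ an *$M$-observable* variable. If two features agree up to degree $M$, then $\Delta[Y]=0$ for every $M$-observable $Y$.

**A Basis for Polynomials.** Time integrals do not single out integer times. Nevertheless, words of one fixed length recover every polynomial in the attributes.

**Lemma 1.** *Let $g\ge1$ and $s\ge0$. The variables $Z_g^{\mathbf r}$, with $\mathbf r$ of length $g+1$ and weight $s$, form a basis of the homogeneous polynomials of degree $s$ in $L_0,\dots,L_g$.*

*Proof.* The number of words equals the dimension, so it suffices to prove independence. Let $p$ be a polynomial in $g+1$ variables. Given durations $\tau_1,\dots,\tau_l>0$ and heights $y_0,\dots,y_l$, let $x(t)$ be the path whose $i$-th piece moves linearly from $y_{i-1}$ to $y_i$ in time $\tau_i$. Define
$$I_l(\tau,y)=\int_{0<t_1<\dots<t_{g+1}<\tau_1+\dots+\tau_l}p\big(x(t_1),\dots,x(t_{g+1})\big)\,dt_1\cdots dt_{g+1}.$$
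Splitting the integral according to the number of times in each piece shows that $I_l$ is a polynomial in $(\tau,y)$, homogeneous of degree $g+1$ in $\tau$.

Suppose that $I_g((1,\dots,1),y)=0$ for all $y$. We must show that $p=0$. Subdividing pieces gives
$$I_l(\tau,\cdot)=0\quad\text{whenever $\tau_1,\dots,\tau_l$ are positive integers with sum $g$.}\tag{2}$$
We prove by induction that $I_l=0$ for every $l$. For $l=1$, this follows from (2) and homogeneity.

Let $l\ge2$ and assume $I_{l-1}=0$. Then $I_l$ vanishes when $\tau_1=0$ or $\tau_l=0$. It also vanishes when pieces $i$ and $i+1$ have the same slope, that is, when $\tau>0$ and
$$C_i:=\tau_{i+1}(y_i-y_{i-1})-\tau_i(y_{i+1}-y_i)=0.$$
The polynomial $C_i$ is irreducible and linear in $y_{i+1}$, so division in this variable and Gauss's lemma show that $C_i$ divides $I_l$. These $l+1$ factors are pairwise coprime, hence
$$I_l=\tau_1\tau_l\,C_1\cdots C_{l-1}\,J,$$
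where $J$ is homogeneous of degree $g-l$ in $\tau$. If $l>g$, then $J=0$.

If $l\le g$, then $J(\tau,\cdot)=0$ at each $\tau$ in (2), since there the other factors are nonzero polynomials in $y$. These points determine polynomials of degree at most $g-l$ on the hyperplane $\sum_i\tau_i=g$: a Lagrange basis is given by $\prod_i\binom{\tau_i-1}{a_i}$ with $\sum_i a_i=g-l$. So $J$ vanishes on the hyperplane, and by homogeneity $J=0$.

Finally, take $l=2g+1$ and make the odd-numbered pieces constant, at heights $x_1,\dots,x_{g+1}$. The coefficient of $\tau_1\tau_3\cdots\tau_{2g+1}$ in $I_l$ is then $p(x_1,\dots,x_{g+1})$. Hence $p=0$. ∎

**Sums over Integer Times.** The next lemma produces discrete sums with an arbitrary polynomial weight in time.

**Lemma 2.** *Let $k\ge1$, let $q$ be a polynomial, and let $\mathbf r$ have length $\alpha\ge1$ and weight $s$. Then*
$$-q(0)\,\mathbb 1_{\alpha=1}\frac{L_0^{s+1}}{s+1}+\sum_{g=1}^{k-1}q(g)Z^{\mathbf r}_g\kappa_g-q(k)Z^{\mathbf r}_k\delta_k\tag{3}$$
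*is $(s+\alpha+\deg q)$-observable, and*
$$-q'(0)L_0+q(0)\delta_1+\sum_{g=1}^{k-1}q(g)\kappa_g-q(k)\delta_k\tag{4}$$
*is $(\deg q)$-observable.*

*Proof.* Let $\mathbf r^-$ be $\mathbf r$ without its last letter, with $Z^\emptyset=1$. Put
$$Y=q'(t)Z^{\mathbf r}+q(t)Z^{\mathbf r^-}X^{r_\alpha}\in\mathcal S_{s+\alpha+\deg q-1}.$$
On the vertical segment, $Y=q(0)X^s$ if $\alpha=1$, and $Y=0$ otherwise. On $[g-1,g]$ we have $Y=\frac d{dt}(qZ^{\mathbf r})$ and $dX=\delta_g\,dt$. Thus
$$\int Y\,dX=q(0)\,\mathbb 1_{\alpha=1}\frac{L_0^{s+1}}{s+1}+\sum_{g=1}^k\delta_g\big(q(g)Z^{\mathbf r}_g-q(g-1)Z^{\mathbf r}_{g-1}\big).$$
Since $Z_0^{\mathbf r}=0$, summation by parts shows that this is the negative of (3). The choice $Y=q'(t)$ gives (4) in the same way. ∎

## C Characterizing Random Walks at Finite Degree

**Moments as Matrix Products.** From now on, $P$ is the $N\times N$ transition matrix of the disjoint union of the two graphs, and $F$ is the diagonal matrix of its attributes. Let $\nu=(\mu,-\mu')$, and let $\mathbf 1$ be the all-ones column vector. Then
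$$\Delta[L_0^{r_0}\cdots L_g^{r_g}]=\nu F^{r_0}PF^{r_1}\cdots PF^{r_g}\mathbf 1 .$$
The following is the standard argument of [2, 3].

**Lemma 3.** *If $\mathbf L_k$ and $\mathbf L'_k$ have different laws, then $\Delta[Y]\ne0$ for some monomial $Y$ of degree $s$ in $L_0,\dots,L_g$, where $g\le k$ and $s+g\le N-1$.*

*Proof.* Finitely supported laws are determined by their moments. So there is a product $w_j\cdots w_1$ of factors $P$ and $F$, with at most $k$ factors $P$, such that $\nu w_j\cdots w_1\mathbf 1\ne0$. Take $j$ minimal. If one of the vectors $w_i\cdots w_1\mathbf 1$, $0\le i\le j$, were a combination of the earlier ones, substitution would give a shorter such product. These $j+1$ vectors are therefore independent, and $j\le N-1$. ∎

Equal laws give equal features, and Lemma 3 gives the last assertion of Theorem 1. For the remaining implication, **assume that the features agree up to degree $2N$ and that $\mathbf L_k$ and $\mathbf L_k'$ have different laws.** We derive a contradiction.

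**Short Walks.** Let $k\le N$. The monomial of Lemma 3 is $(s+k+1)$-observable, by Lemma 1 if $k\ge1$ and trivially if $k=0$. Since $s+k+1\le2N$, this is a contradiction. Assume from now on that $k>N$.

**A Filtration.** Let $m\ge1$ be the least degree of a monomial $Y$ in $L_0,L_1,\dots$ with $\Delta[Y]\ne0$, where the times are unrestricted. Let $V_j$ be the span of the vectors $w\mathbf 1$, where $w$ is a product of factors $P$ and at most $j$ factors $F$. Then
$$V_0=\mathbb R\mathbf 1,\qquad PV_j\subset V_j,\qquad FV_j\subset V_{j+1},\qquad \nu V_{m-1}=0,\qquad\nu V_m\ne0.$$
If $V_j=V_{j-1}$, this space is invariant under $P$ and $F$, and the sequence is constant from then on. So the quotients $W_j=V_j/V_{j-1}$ are nonzero for $1\le j\le m$, and
$$m\le\sum_{j=1}^m\dim W_j\le N-1,\qquad \dim W_j\le N-m.\tag{5}$$
The matrix $P$ acts on each $W_j$, and $\nu$ defines a functional on $W_m$.

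### C.1 The case $m=1$

Let $K=\dim W_1\le N-1$, and let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $P$ on $W_1$. They lie in the closed unit disc, and the nonreal ones come in conjugate pairs. Write
$$\chi(z)=\prod_{i=1}^K(1-\lambda_iz)=\sum_{a=0}^K(-1)^a\sigma_az^a.$$
By the Cayley–Hamilton theorem, $\Delta[L_g]=\nu P^gF\mathbf 1$ satisfies
$$\sum_{a=0}^K(-1)^a\sigma_a\,\Delta[L_{g-a}]=0\qquad(g\ge K).\tag{6}$$
Put $h_0=\Delta[\delta_1]$, $h_g=\Delta[\kappa_g]$ for $0<g<k$, and $h_k=-\Delta[\delta_k]$. By (6), the polynomial
$$\Pi(z)=\sum_e\Pi_ez^e:=\chi(z)\sum_{g=0}^kh_gz^g$$
has all its exponents in the set $E=\{0,\dots,K\}\cup\{k,\dots,k+K\}$, which has $2K+2$ elements.

For a polynomial $Q$ of degree at most $2K+2\le2N$, apply (4) to $q(t)=\sum_a(-1)^a\sigma_aQ(t+a)$. This gives
$$\sum_{e\in E}\Pi_eQ(e)=q'(0)\,\Delta[L_0].\tag{7}$$
Take first $Q(t)=\prod_{e\in E}(t-e)$. The left side of (7) vanishes, and
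$$-q'(0)=\sum_{a=0}^K\sigma_a\,w(a),\qquad w(a)=a!\,(K-a)!\prod_{i=0}^K(k+i-a).\tag{8}$$

We show that (8) is positive. For $S,T\subset\{1,\dots,K\}$, let $\psi_T(S)=(-1)^{|S\cap T|}$. These functions satisfy $\psi_T\psi_{T'}=\psi_{T\triangle T'}$. The beta integral gives
$$\frac{|S|!\,(K-|S|)!}{(K+1)!}=\int_0^1\theta^{|S|}(1-\theta)^{K-|S|}\,d\theta=2^{-K}\sum_T\psi_T(S)\int_0^1(1-2\theta)^{|T|}\,d\theta .$$
The coefficient of $\psi_T$ is positive for even $|T|$ and zero for odd $|T|$. Moreover,
$$k+i-|S|=\Big(k+i-\frac K2\Big)+\frac12\sum_{j=1}^K\psi_{\{j\}}(S)$$
has positive coefficients on the empty set and on all singletons. Multiplying these expansions yields $w(|S|)=\sum_T\hat w_{|T|}\psi_T(S)$ with every $\hat w_j>0$. Therefore
$$\sum_a\sigma_aw(a)=\sum_Sw(|S|)\prod_{i\in S}\lambda_i=\sum_T\hat w_{|T|}\prod_{i\in T}(1-\lambda_i)\prod_{i\notin T}(1+\lambda_i)=\sum_{j=0}^K\hat w_j\pi_j,$$
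where $\sum_j\pi_jy^j=\prod_i\big((1+\lambda_i)+(1-\lambda_i)y\big)$. A real eigenvalue contributes a factor with nonnegative coefficients. So does a conjugate pair, which contributes
$$|1+\lambda|^2+2(1-|\lambda|^2)y+|1-\lambda|^2y^2.$$
Thus $\pi_j\ge0$ and $\sum_j\pi_j=2^K$, so (8) is positive.

It follows that $\Delta[L_0]=0$. Now (7), applied to the Lagrange polynomials of $E$, gives $\Pi=0$. Hence all $h_g$ vanish, and $\Delta[L_g]=0$ for $g\le k$. By (6) this holds for every $g$, contradicting $m=1$.

### C.2 The case $m\ge2$

Every word in this subsection has weight $m-1\geq1$.

**Generating Functions.** For a word $\mathbf r$, let $\gamma_{\mathbf r}(g)=\Delta[Z^{\mathbf r}_g\kappa_g]$ for $g\ge1$. Let $\gamma_{\mathbf r}(0)=-\Delta[L_0^m]/m$ if $\mathbf r$ has length $1$, and $\gamma_{\mathbf r}(0)=0$ otherwise. Define
$$\Gamma_{\mathbf r}(z)=\sum_{g\ge0}\gamma_{\mathbf r}(g)z^g,\qquad \Lambda_{\mathbf r}(z)=\sum_{g=0}^{k-1}\gamma_{\mathbf r}(g)z^g-\Delta[Z_k^{\mathbf r}\delta_k]\,z^k.$$

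We claim that some $\Gamma_{\mathbf r}$ is nonzero. Otherwise $\Delta[L_0^m]=0$, and Lemma 1 gives $\Delta[p\,\kappa_j]=0$ whenever $p$ is a monomial of degree $m-1$ in $L_0,\dots,L_g$ and $j\ge g\ge1$. The sequence $j\mapsto\Delta[pL_j]$ is then affine for $j\ge g-1$. It is bounded, so it is constant there, and $\Delta[pL_g]=\Delta[pL_{g-1}]$. By repeatedly lowering a largest time index, we get $\Delta[Y]=\Delta[L_0^m]=0$ for every monomial $Y$ of degree $m$. This contradicts the definition of $m$.

Let $\alpha$ be the least length of a word with $\Gamma_{\mathbf r}\ne0$. Then, at $z=0$,
$$\Gamma_{\mathbf r}(z)=O(z^{\alpha-1})\quad\text{for words $\mathbf r$ of every length.}\tag{9}$$
Indeed, for $1\le g\le\alpha-2$, Lemma 1 expresses $Z_g^{\mathbf r}$ through words of length $g+1<\alpha$, so $\gamma_{\mathbf r}(g)=0$. If $\alpha\ge2$, then $\gamma_{\mathbf r}(0)=0$ as well.

Fix a word of length $\alpha$ with nonzero series, and let $s_1,\dots,s_l$ be its nonzero letters, in order. For a vector $c=(c_0,\dots,c_l)$ of nonnegative integers, let
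$$\mathbf r(c)=(0^{c_0},s_1,0^{c_1},\dots,s_l,0^{c_l}),$$
where $0^{a}$ denotes a run of $a$ zeros. Write $\Gamma_c$ and $\Lambda_c$ for the series of this word, and put $|c|=\sum_ic_i$ and $\beta=\alpha-l$. Then $\Gamma_c=0$ for $|c|<\beta$. Let $b$ be the lexicographically largest vector with $|b|=\beta$ and $\Gamma_b\ne0$.

**Rationality.** We work with formal power series in $u=(u_0,\dots,u_l)$. Let $\Omega(x)$ be the matrix indexed by $0,\dots,l$ with $\Omega_{ii}=u_i$, $\Omega_{i-1,i}=x^{s_i}$, and all other entries zero. The solution of $\dot U_t=U_t\,\Omega(X_t)$, $U_0=I$, satisfies
$$(U_t)_{0l}=\sum_cu^cZ_t^{\mathbf r(c)},\qquad U_g=G(L_0,L_1)\cdots G(L_{g-1},L_g).$$
Here $G(x,y)$ is the solution over one linear piece from $x$ to $y$. It is upper triangular with $G_{ii}=e^{u_i}$. Put $m_i=1+s_{i+1}+\dots+s_l$, so that $m=m_0>\dots>m_l=1$. Then $G_{ij}$ is homogeneous of degree $m_i-m_j$ in $(x,y)$.

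Define a block matrix $T$ and a block vector $\eta$, with blocks indexed by $0,\dots,l$, by
$$(T_{ij})_{v,v'}=P_{v,v'}\,G_{ij}(f(v),f(v')),\qquad \eta_i(v)=\mathbb E\big[G_{il}(L_0,L_1)\,\kappa_1\mid B_0=v\big].$$
The Markov property at time $g-1$ gives
$$\sum_cu^c\gamma_{\mathbf r(c)}(g)=(\nu,0,\dots,0)\,T^{g-1}\eta\qquad(g\ge1).\tag{10}$$
The block $T_{ij}$ is a combination of the matrices $F^aPF^{a'}$ with $a+a'=m_i-m_j$. Hence $T$ preserves both $\bigoplus_iV_{m_i}$ and $\bigoplus_iV_{m_i-1}$, with scalars extended to power series in $u$. The vector $\eta$ lies in the first space, because $G_{il}\kappa_1$ has degree $m_i$. The row vector in (10) annihilates the second. We may therefore evaluate (10) on the quotient $\bigoplus_iW_{m_i}$, whose dimension $K$ satisfies $K\le N-1$ by (5).

Let $\chi_i(z)$ be the determinant of $I-zP$ on $W_{m_i}$, and let $\chi=\prod_i\chi_i$. On the quotient, $\det(I-zT)=\prod_i\chi_i(e^{u_i}z)$. Cramer's rule now gives
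$$\prod_{i=0}^l\chi_i(e^{u_i}z)\sum_cu^c\,\Gamma_c(z)=\sum_cu^cA_c(z),$$
where each $A_c$ is a polynomial of degree at most $K$. Compare the terms of the two lowest orders in $u$. With $\varepsilon_i$ denoting the unit vectors, and omitting terms whose index has a negative entry, we obtain
$$\chi\Gamma_c=A_c\quad(|c|=\beta),\qquad \chi\Gamma_c=A_c-\sum_{i=0}^l\frac{z\chi_i'}{\chi_i}A_{c-\varepsilon_i}\quad(|c|=\beta+1).\tag{11}$$
Differentiating $\Gamma_b=A_b/\chi$ also gives
$$\chi\cdot z\Gamma_b'=zA_b'-\frac{z\chi'}{\chi}A_b.\tag{12}$$

**Determinants Have Many Poles.** Since $A_b\neq0$, (9) implies $\alpha-1\le K$. Hence
$$\rho:=2N-m-\alpha+1$$
is positive. If $|c|=\beta+1$ and $\deg q<\rho$, the variable (3) for the word $\mathbf r(c)$ is $2N$-observable. Applying $\Delta$ shows that $(z-1)^\rho$ divides $\Lambda_c$. In the same way, $(z-1)^{\rho+1}$ divides $\Lambda_c$ if $|c|=\beta$.

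Call a pair $(\Gamma,\Lambda)$ *admissible* if it is $(\Gamma_c,\Lambda_c)$ with $|c|\in\{\beta,\beta+1\}$, or if it is $(z\Gamma_b',z\Lambda_b')$. Every admissible pair has the following properties.

- At $z=0$, we have $\Gamma=O(z^{\alpha-1})$ and $\Lambda-\Gamma=O(z^k)$.
- The quotient $\hat\Lambda=\Lambda/(z-1)^\rho$ is a polynomial, and it is $O(z^{k-\rho})$ at infinity.
- By (11) and (12), $\chi\Gamma$ is rational and $O(z^K)$ at infinity. Its finite poles are simple and are roots of $\chi$.

To an admissible pair we associate the determinant
$$\mathcal D=\frac{\chi\,(\Gamma_b\Lambda-\Gamma\Lambda_b)}{(z-1)^\rho}=A_b\hat\Lambda-\chi\Gamma\,\hat\Lambda_b.$$
We denote it by $\mathcal D_c$ for the pair $(\Gamma_c,\Lambda_c)$, and by $\mathcal D_*$ for the differentiated pair. It is $O(z^{K+k-\rho})$ at infinity. It is $O(z^{k+\alpha-1})$ at zero, because
$$\Gamma_b\Lambda-\Gamma\Lambda_b=\Gamma_b(\Lambda-\Gamma)-\Gamma(\Lambda_b-\Gamma_b).$$
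Suppose that $\mathcal D\ne0$ has $a$ finite poles. Clearing them leaves a nonzero polynomial of degree at most $K+k-\rho+a$ that is divisible by $z^{k+\alpha-1}$. So $a\ge\rho+\alpha-1-K=2N-m-K>N-m$. We have shown that
$$\text{every nonzero }\mathcal D\text{ has more than }N-m\text{ finite poles.}\tag{13}$$

**A Determinant with Few Poles.** For $|c|=\beta$, the determinant $\mathcal D_c$ is a polynomial. By (13) it vanishes, so
$$A_c\hat\Lambda_b=A_b\hat\Lambda_c\qquad(|c|=\beta).\tag{14}$$
Call a root $\zeta$ of $\chi$ *active* if $A_b(\zeta)\hat\Lambda_b(\zeta)\ne0$. Every root is nonzero, because $\chi(0)=1$.

Suppose first that an active root exists, and let $j$ be the least index such that $\chi_j$ has one. Let $n_i(\zeta)$ be the multiplicity of $\zeta$ in $\chi_i$. For $i>j$, the vector $b+\varepsilon_j-\varepsilon_i$ is lexicographically larger than $b$, so it contributes nothing to (11). At every root $\zeta$ of $\chi$ we therefore have
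$$\operatorname{Res}_\zeta\mathcal D_{b+\varepsilon_j}=\zeta\sum_{i\le j}n_i(\zeta)\,A_{b+\varepsilon_j-\varepsilon_i}(\zeta)\,\hat\Lambda_b(\zeta).$$
If $\zeta$ is not active, every term vanishes: this is immediate when $\hat\Lambda_b(\zeta)=0$, and it follows from (14) when $A_b(\zeta)=0$. If $\zeta$ is active, then $n_i(\zeta)=0$ for $i<j$, and the residue equals $\zeta\,n_j(\zeta)A_b(\zeta)\hat\Lambda_b(\zeta)$.

The finite poles of $\mathcal D_{b+\varepsilon_j}$ are thus exactly the active roots of $\chi_j$. There is at least one, and by (5) there are at most $\dim W_{m_j}\le N-m$. This contradicts (13).

Suppose finally that no root is active. By (12), $\mathcal D_*$ has no finite poles, so $\mathcal D_*=0$ by (13). This says that $\Lambda_b/\Gamma_b$ is constant. The series $\Gamma_b=A_b/\chi$ has a nonzero coefficient of order at most $K<k$, and it agrees with $\Lambda_b$ below order $k$. Hence $\Lambda_b=\Gamma_b$, and $A_b=\chi\Lambda_b$ is divisible by $z^{\alpha-1}(z-1)^\rho$. It follows that
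$$N-1\ge K\ge\rho+\alpha-1=2N-m\ge N+1,$$
which is absurd. This completes the proof of Theorem 1. ∎

## D Details on the Lower Bounds

### D.1 Weighted graphs

We construct two walks whose attribute switches at most once from $0$ to $1$, and whose switching times have many moments in common. The starting point is a polynomial that attains Hajós's bound [4]. Let $p$ be the odd number in $\{n-3,n-2\}$, and put $K=2(p-1)$ and $\omega=e^{2\pi i/p}$. Throughout, $p$ is fixed and $k\to\infty$ through multiples of $p$.

**A Sparse Polynomial.** With $E=\{0,\dots,K-1\}\cup\{k,\dots,k+K-2\}$, define
$$\Pi(z)=\sum_{e\in E}\frac{z^e}{\prod_{e'\in E\setminus\{e\}}(e-e')}=A(z)+z^kC(z),$$
where $\deg A=K-1$ and $\deg C=K-2$. The coefficients are those of the divided difference on the $2K-1$ points of $E$, so $(z-1)^{2K-2}$ divides $\Pi$. Since $K$ is even, we have coefficientwise
$$-k^{K-1}A(z)\to\frac{(z-1)^{K-1}}{(K-1)!},\qquad k^KC(z)\to\frac{(z-1)^{K-2}}{(K-2)!}.$$

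Fix $1\le j\le(p-1)/2$ and substitute $z=\omega^{-j}\exp((\log k+s)/k)$, so that $z^k=ke^s$. The equation $\Pi(z)=0$ becomes $e^s=-A(z)/(kC(z))$. The right side tends to the nonzero constant $(\omega^{-j}-1)/(K-1)$, locally uniformly in $s\in\mathbb C$. By Hurwitz's theorem, for large $k$ there are two solutions $s$ that converge to different logarithms of this constant.

Denote the corresponding values of $1/z$ by $\lambda_j$ and $\lambda'_j$, and put $\lambda_{p-j}=\overline{\lambda_j}$ and $\lambda'_{p-j}=\overline{\lambda'_j}$. For large $k$, these are $K$ distinct numbers different from $1$, their reciprocals are roots of $\Pi$, and
$$\lambda_j,\ \lambda_j'=\omega^j\Big(1-\frac{\log k}k\Big)+O\Big(\frac1k\Big)\qquad(1\le j<p).\tag{15}$$
Let $\chi(z)=\prod_{j=1}^{p-1}(1-\lambda_jz)(1-\lambda'_jz)$. Then $\Pi/\chi=\sum_{g<k}h_gz^g$ is a nonzero real polynomial divisible by $(z-1)^{2K-2}$, so
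$$\sum_{g=0}^{k-1}q(g)h_g=0\qquad(\deg q\le2K-3).\tag{16}$$
Below order $k$ it agrees with $A/\chi$. Partial fractions give
$$h_g=\sum_{j=1}^{p-1}a_j\lambda_j^g-\sum_{j=1}^{p-1}a'_j(\lambda_j')^g\qquad(0\le g<k),$$
with $a_{p-j}=\overline{a_j}$ and $a'_{p-j}=\overline{a'_j}$.

**Realization by Graphs.** Put $\lambda_0=1-1/k$, and define a real circulant matrix indexed by $x,y\in\mathbb Z_p$ by
$$Q_{x,y}=\frac1p\sum_{j=0}^{p-1}\lambda_j\omega^{j(x-y)}.$$
It has eigenvectors $(\omega^{jx})_x$ with eigenvalues $\lambda_j$, and its rows sum to $\lambda_0$. By (15),
$$Q_{x,y}=\Big(1-\frac{\log k}k\Big)\mathbb 1_{y=x+1}+\frac{\log k}{pk}+O\Big(\frac1k\Big).$$
Define $Q'$ likewise from $\lambda_0$ and the $\lambda'_j$. Fix $k$ so large that all entries of $Q$ and $Q'$ are positive.

The graph $\mathcal G$ has the $p+2\le n$ nodes $\mathbb Z_p\cup\{\circ,\bullet\}$. The nodes $\circ$ and $\bullet$ are absorbing. The attribute is $1$ at $\bullet$ and $0$ elsewhere. Put $\theta_0=1+1/k$ and $\theta_x=1$ for $x\ne0$, and set
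$$P_{x,y}=\frac{\theta_xQ_{x,y}}{\theta_y},\qquad P_{x,\bullet}=\epsilon\,\theta_x\Big(1+\epsilon\sum_{j=1}^{p-1}a_j\omega^{jx}\Big).$$
Since $\sum_{y\in\mathbb Z_p}P_{x,y}\le1-k^{-2}$, for small $\epsilon>0$ these entries are positive and have row sums below $1$. The remaining probability goes to $\circ$. Define $\mathcal G'$ in the same way from $Q'$ and the $a'_j$, with the same $\epsilon$.

*Proof of Theorem 2(a).* Let $\tau$ be the hitting time of $\bullet$. For $x\in\mathbb Z_p$,
$$\mathbb P(\tau=g+1\mid B_0=x)=\epsilon\,\theta_x\Big(\lambda_0^g+\epsilon\sum_{j=1}^{p-1}a_j\lambda_j^g\omega^{jx}\Big).$$
Start both walks uniformly, or start both at node $0$. Since $\sum_x\theta_x\omega^{jx}=1/k$ for $j\ne0$, in either case there is a constant $c>0$ with
$$\mathbb P(\tau=g+1)-\mathbb P'(\tau=g+1)=c\,h_g\qquad(0\le g<k).$$
In particular, $\mathbf L_k$ and $\mathbf L_k'$ have different laws.

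The event $\tau=0$ has the same probability for both walks, and on $\{\tau>k\}$ the product in (1) is $\exp_\otimes(ke_0)$. Writing $e_1$ for the attribute direction, the difference of the features is therefore
$$c\sum_{g=0}^{k-1}h_g\,\exp_\otimes(ge_0)\big(\exp_\otimes(e_0+e_1)-\exp_\otimes(e_0)\big)\exp_\otimes((k-1-g)e_0).$$
The middle factor has no constant term. So in tensor degree $M$, the coefficient of $h_g$ is a polynomial in $g$ of degree at most $M-1$. By (16), the difference vanishes for $M\le2K-2=4p-6$, and $4p-6\ge4n-18$. ∎

### D.2 Simple graphs

We use a moment-matching statement of the kind familiar from Markov's moment problem [16].

**Lemma 4.** *Let $\sigma\ge1$ and $v_0,\dots,v_\sigma>0$. There are points $0=z_0<\dots<z_{\sigma+1}=1$ such that the step function with value $(-1)^iv_i$ on $(z_i,z_{i+1})$ is orthogonal on $[0,1]$ to all polynomials of degree less than $\sigma$.*

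*Proof.* A nonzero step function with this orthogonality changes sign at least $\sigma$ times, since otherwise a polynomial of degree less than $\sigma$ could follow its signs. Consider the set of $v\in(0,\infty)^{\sigma+1}$ for which the lemma holds.

This set is nonempty. For fixed points $z_i$, the $\sigma$ linear conditions on the $\sigma+1$ values have a nonzero solution, which must alternate in sign. The set is open by the implicit function theorem, since the Jacobian of the conditions in $z_1,\dots,z_\sigma$ is a Vandermonde matrix times an invertible diagonal matrix. It is also closed in $(0,\infty)^{\sigma+1}$. Indeed, a subsequential limit of solutions is a nonzero orthogonal step function, so it has $\sigma$ sign changes and none of its intervals has collapsed. The lemma follows by connectedness. ∎

*Proof of Theorem 2(b).* Let $a=\lfloor\sqrt n\rfloor$ and $t=\lfloor n/a\rfloor-1$. Apply Lemma 4 to obtain a step function $\Theta$ whose values are $t$ repetitions of
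$$a-1,\ -1,\ a-2,\ -2,\ \dots,\ 1,\ -(a-1).$$
Here $\sigma=2t(a-1)-1$. Since $n/a\le a+2$, we have $t(a-1)>(n/a-2)(a-1)\ge n-3a$, and so $\sigma>2n-6\sqrt n$.

Extend $\Theta$ by zero. It has $t(a-1)$ downward jumps, each of size $a$, and its upward jumps have size $a-1$ or $2(a-1)$. Hence
$$\frac{d\Theta}{ta(a-1)}=\xi-\xi',$$
where $\xi\ne\xi'$ are the uniform distributions on multisets of sizes $ta$ and $t(a-1)$. Integration by parts shows that $\xi$ and $\xi'$ have the same moments up to order $\sigma$.

Take the complete bipartite graphs $K_{a,ta}$ and $K_{a-1,t(a-1)}$, which have at most $n$ nodes. Give the first side of each the attribute $0$, and label the second side by the corresponding multiset. Both uniformly started walks begin on the first side with probability $1/(t+1)$. Given the starting side, the attributes alternate between $0$ and independent samples from $\xi$ or $\xi'$, respectively.

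All joint moments of order at most $\sigma$ therefore agree. The degree-$M$ component of the product in (1) is a polynomial of degree at most $M$ in the attributes, so the features agree up to degree $\sigma$ for every $k$. The laws of $L_0$ and $L_0'$ differ. ∎

## E Details on the Low-Rank Features

*Proof of Theorem 3.* We follow the dimension count of [14]. The pairs $(\mathcal G,\mu)$ under consideration form a finite union of semialgebraic sets of dimension at most $D$, where $D=nd$ for simple graphs and $D=n(n+d)$ for weighted graphs. On each of these sets, $\Psi_k^{\le M}$ is a polynomial in the parameters. The set $\mathcal B$ of pairs of parameters with different truncated features is thus semialgebraic, of dimension at most $2D$. By Theorem 1, it contains every pair whose laws differ.

Fix a pair in $\mathcal B$, and let $\mathbf v\ne0$ be the difference of its truncated features. Its degree-$0$ component vanishes. The degree-$m$ component of $\mathbf v$ gives the homogeneous part of degree $m$ of the polynomial $\mathbf u\mapsto\langle\boldsymbol\ell(\mathbf u),\mathbf v\rangle$. Since elementary tensors span, this polynomial is nonzero, and its zero set has dimension at most $M(d+1)-1$.

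Consider the semialgebraic set of tuples that consist of a pair in $\mathcal B$ and $R=2D+1$ functionals, none of which separates that pair. Its dimension is at most
$$2D+R\big(M(d+1)-1\big)<RM(d+1).$$
Its projection to the space of $(\mathbf u^1,\dots,\mathbf u^R)$ is therefore a null set. Every choice outside this set separates all pairs in $\mathcal B$. ∎
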